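# The Exact Consistency–Robustness Tradeoff for Non-Clairvoyant Line Aggregation with Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online aggregation with delays on a line, where advice suggests service lengths and delay is revealed only as it accumulates. For each $R\ge 5$, we give a deterministic algorithm that is $R$-robust and $R/(R-4)$-consistent, and we prove a matching lower bound. Thus a deterministic non-clairvoyant algorithm can be $c$-consistent and $R$-robust if and only if $R\ge5$ and $1/c+4/R\le1$. The learning-augmented Balance algorithm of Lu, Ren, Liu, and Tang has a consistency guarantee above $4$ for every parameter, whereas ours approaches $1$. We also prove that every randomized non-clairvoyant algorithm has competitive ratio greater than $3.038$. Hence the classical lower bounds of $4$ and $e$ are both unattainable without knowledge of future delays. Finally, we give a $3.147$-competitive randomized algorithm for instances with a single release time.

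## 1 Introduction

A system that can serve many requests at once must weigh the cost of waiting against the savings from a shared service. In Line Aggregation with Delays (LAD), requests appear on a half-line. A service of length $\ell$ costs $\ell$ and clears everything pending in $[0,\ell]$, and each request pays for the time it waits. An online algorithm chooses both the times and the lengths of its services.

The standard deterministic algorithm is Balance, which is $5$-competitive (Bienkowski et al. 2013). A reduction from online bidding gives a lower bound of $4$ (Bienkowski et al. 2021). For randomized algorithms, Lu et al. (2026) proved an upper bound of $e+1$ and a lower bound of $e$, and they asked for both gaps to be closed.

Lu et al. also introduced advice in the form of suggested services. An algorithm is then judged by its **robustness**, which compares it with the optimum, and its **consistency**, which compares it with the advice. For $\lambda\in(0,1]$, their deterministic algorithm is $(4/\lambda+1/\lambda^2)$-robust and $(4+\lambda)$-consistent. Their randomized algorithm replaces $4$ by $e$. These guarantees lose a factor of $4$ or $e$ even when the advice is perfect and fully trusted, and they come with no lower bound on the tradeoff.

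All of these algorithms use only the delay accumulated so far. Such algorithms are called *non-clairvoyant*. We determine exactly what deterministic non-clairvoyant algorithms can achieve.

Our first result is an algorithm that is $R$-robust and $R/(R-4)$-consistent for each $R\ge5$. For example, it can be $8$-robust and $2$-consistent, or $(4+4/\varepsilon)$-robust and $(1+\varepsilon)$-consistent. It handles general delay functions, including linear ones. At equal robustness, it improves on the deterministic guarantee of Lu et al. for every $\lambda<1$.

Our second result shows that this entire curve is optimal. In particular, no deterministic non-clairvoyant algorithm beats the ratio $5$.

Finally, we turn to randomization. We raise the non-clairvoyant lower bound from $e$ to about $3.039$. We also show that arguments based on a single release time cannot go beyond $3.147$.

**Table 1:** Bounds for non-clairvoyant LAD. The earlier upper bounds were stated for linear delays.

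| Algorithm type | Earlier upper bound | Earlier lower bound | This paper |
|---|---|---|---|
| Deterministic, with advice | $c=4+\lambda$, $R=4/\lambda+1/\lambda^2$ | $R\ge4$ | exactly $R\ge5$, $1/c+4/R\le1$ |
| Deterministic | $5$ | $4$ | exactly $5$ |
| Randomized | $e+1$ | $e$ | more than $3.038$ |

Our contributions are as follows.

1. We give a deterministic $R$-robust and $R/(R-4)$-consistent algorithm for each $R\ge5$ (Theorem 2).
2. We prove that no deterministic non-clairvoyant algorithm does better (Theorem 3).
3. We prove a randomized lower bound of about $3.039$, and an upper bound of $3.147$ for a single release time (Theorems 4 and 5).

Our lower bounds use piecewise linear delay functions that are not known in advance. They do not apply to algorithms that exploit a known constant delay rate, and we do not settle the gaps in that setting.

## 2 Related Work

For ski rental, Purohit, Svitkina, and Kumar (2018) obtained the deterministic tradeoff $1/c+1/R=1$, which is optimal (Angelopoulos et al. 2020; Wei and Zhang 2020). Tradeoffs for online bidding were studied by Angelopoulos et al. (2020) and Degryse et al. (2026). LAD combines features of both problems, with the added difficulty that requests keep arriving.

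**Multi-Level Aggregation Problem.** LAD is the path case of aggregation on a rooted tree (Bienkowski et al. 2020). For depth $D$, Azar and Touitou (2019) obtained the ratio $O(D^2)$, and Ahmadian et al. (2026) improved it to $2D$. Both results assume that delay functions are known on arrival. Non-clairvoyant problems with delay are studied by Azar et al. (2020) and by Le, Umboh, and Xie (2023).

**TCP Acknowledgment.** With one location, LAD becomes TCP acknowledgment. Its optimal ratios are $2$ deterministically (Dooly, Goldman, and Scott 2001) and $e/(e-1)$ with randomization (Seiden 2000; Karlin, Kenyon, and Randall 2001). Exponentially distributed waiting is a standard device in such lower bounds, and we use it in Theorem 4. Bamas, Maggiori, and Svensson (2020) gave a learning-augmented algorithm.

**Line Aggregation.** Lu (2026) studied the variant with deadlines. That paper gives an optimal $e$-competitive randomized algorithm and a deterministic $(1+3\lambda)$-consistent, $(1+3/\lambda)$-robust algorithm, and asks for the best possible tradeoff.

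Our algorithm borrows three ideas. Serving the largest tight level comes from Balance. Serving twice a critical distance comes from the deadline algorithm of Bienkowski et al. (2021). Counting delay at different speeds before and after the advice covers a request comes from Lu et al. (2026). The last two works also obtain lower bounds by repeating a single phase, as we do.

## 3 Preliminaries

**Line Aggregation with Delays.** An instance is a finite set of requests $r=(\tau,x,d)$, with arrival time $\tau$, location $x>0$, and delay function $d$. The function $d$ is continuous, nondecreasing, and unbounded, and $d(\tau)=0$. A service of length $\ell$ costs $\ell$ and serves all pending requests with $x\le\ell$. A request served at time $t$ pays $d(t)$. Every request must be served. The model of Lu et al. is the case $d(t)=w(t-\tau)$.

**Non-Clairvoyance.** An algorithm learns $x$ at time $\tau$ and learns $d(t)$ at time $t$. Our deterministic algorithm reads $d(t)$ only while $r$ is pending. Our lower bounds hold even if $d(t)$ remains visible after $r$ is served.

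**Advice.** The advice is a feasible solution $\mathrm{ADV}$ whose services are revealed when they occur. A request is *covered* from the moment $\mathrm{ADV}$ serves it. At equal times, arrivals come first, then advice, and then the algorithm's action.

**Performance Guarantees.** An algorithm is *$R$-robust*, or *$R$-competitive*, if its expected cost is always at most $R\cdot\mathrm{cost}(\mathrm{OPT})$. It is *$c$-consistent* if its expected cost is always at most $c\cdot\mathrm{cost}(\mathrm{ADV})$. Randomized algorithms face an oblivious adversary.

**Online Bidding.** We use the following lower bound.

**Theorem 1** (Chrobak et al. 2008). *For each $\varepsilon>0$ there is an integer $B$ with the following property. For all integers $0=x_0<x_1<\dots<x_n=B$, some $k\ge1$ satisfies $x_1+\dots+x_k\ge(4-\varepsilon)(x_{k-1}+1)$.*

## 4 Learning-Augmented Deterministic Algorithm

Fix $R\ge5$. Rounding advised lengths to a grid would be too costly for small consistency, so our algorithm has no grid. We first introduce the objects it maintains.

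**Marks and Cash.** As a pending request accumulates delay, it *marks* points of the half-line. A mark is either *slow* or *fast*. Every fast mark has a *sponsor*, which corresponds to one advice service. Marking places *cash* on the line, as follows.

| Per unit of marked length | Delay used | Cash placed when point $p$ is marked |
|---|---|---|
| Slow | $R-4$ | $4$ at $p$ |
| Fast, with a sponsor of length $X$ | $1$ | $4$ at $p$, and a *premium* of $R-5$ at $\max\{p,X/2\}$ |

In both rows, delay and cash sum to $R$. Let $K(y)$ be the cash currently in $(0,y]$. A point $y>0$ is *tight* if $K(y)\ge2y$. A tight point triggers a *round*, in which cash is spent on a service. We write $U(a,b]$ for the length of the unmarked part of $(a,b]$.

**Targets and Zones.** An advice service of length $X$ creates a *target* $T$ of length $X$ and *quota* $\mu=X/(R-4)$. Its *residual quota* $\rho_T$ is $\mu$ minus the length it has sponsored.

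Every round has a height. The *floor* $\varphi(r)$ of a request is the largest height of a round since it arrived, or $0$ if there was none. The floor $\varphi(T)$ of a target is defined in the same way from its creation. A target is *alive* while $\varphi(T)<X/2$.

A *zone* is an interval, owned by a target, in which all new marks are fast.

**Algorithm Description.** Algorithm 1 presents Grid-Free Balance (GFB).

> **Algorithm 1: Grid-Free Balance (GFB)**
>
> 1. As a pending request $r=(\tau,x,d)$ accumulates delay, it marks the lowest unmarked points above $\max\{x/2,\varphi(r)\}$.
>    - If the point lies in an open zone, the mark is fast. Its sponsor is the shortest target that owns an open zone containing the point.
>    - Otherwise, if $r$ is covered, the mark is fast. Its sponsor is the target of the advice service that first covered $r$.
>    - Otherwise, the mark is slow.
> 2. As soon as some point is tight, hold a round whose height $y$ is the largest tight point.
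>    - Remove all marks and cash in $(0,y]$. Close every zone whose left endpoint is at most $y$. Update the floors.
>    - Among the alive targets with floor $y$, let $T$ have the least residual quota. Let $b$ be the least point with $U(y,b]=\rho_T$. If there is no such target, let $b=\infty$.
>    - Perform a service of length $\min\{b,2y\}$.
>    - If $b<2y$, place cash $2y-b$ at $b$ and open the zone $(y,b]$ with owner $T$.

The last step is the key to the exact bound. A target's premiums total only $(R-5)\mu=X-\mu$, so another $\mu$ must be found to pay for a service of length $X$. GFB finds it by shortening a service when a target is close to using up its quota. The zone makes this safe: by the time it fills, there is enough cash for a round of height at least $X/2$.

**Theorem 2.** *For each $R\ge5$, GFB is $R$-robust and $R/(R-4)$-consistent for LAD.*

*Proof sketch.* The cost of GFB is at most $R$ times the total marked length. Floors ensure that this length is at most $\mathrm{cost}(\mathrm{OPT})$. Quotas ensure that it is at most $\mathrm{cost}(\mathrm{ADV})/(R-4)$. The main work is to show that no quota is exceeded and that every pending request can mark a point below its location. Full proofs of all our theorems are in the supplementary material. ∎

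**Lower Bound.** The guarantee cannot be improved at any point of the curve.

**Theorem 3.** *If a deterministic non-clairvoyant algorithm for LAD is $c$-consistent and $R$-robust, then $R\ge5$ and $1/c+4/R\le1$. This holds even if both guarantees allow an additive constant.*

*Proof sketch.* The adversary always places delay on the nearest pending request, and the advice recommends waiting. Consistency forces at least a $1/c$ fraction of the algorithm's cost to be delay. By Theorem 1, robustness forces at least a $4/R$ fraction to be service cost. ∎

## 5 Randomized Algorithms

In this section there is no advice. Let $w_0\in(0,1)$ be the solution of
$$
(1-w)e^{-w}\int_w^1\frac{e^v}{v}\,dv=1. \tag{1}
$$
The left side decreases strictly from $\infty$ to $0$, so $w_0$ is unique. Numerically, $0.3290<w_0<0.3291$.

**Lower Bound.** We first show that the ratio $e$ is out of reach.

**Theorem 4.** *No randomized non-clairvoyant algorithm for LAD has competitive ratio less than $1/w_0\approx3.039$.*

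*Proof sketch.* Delay appears successively at the points of a Poisson process of intensity $dx/x$. The amount at $x$ is exponential with mean $x$. A service of length $\ell$ then saves at most $\ell$ in expectation, so every algorithm pays at least the expected total delay. We stop the process when the offline cost falls to a $w_0$ fraction of the distance reached. Asymptotically, the expected offline cost is then a $w_0$ fraction of the expected total delay. ∎

**A Single Release Time.** The proof of Theorem 4 repeats a phase in which all requests arrive together. Its constant is within $4\%$ of the best that such a phase can give. Let $V\approx3.1462$ be the root of $V-\ln V=2$ with $V>1$.

**Theorem 5.** *Suppose all requests arrive at time $0$. There is a randomized non-clairvoyant algorithm whose expected cost up to any time $t$ is at most*
$$
V\cdot\min_{\ell\ge0}\Bigl(\ell+\sum_{r:\,x>\ell}d(t)\Bigr).
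$$

*Proof sketch.* We replace the shifted geometric grid of Lu et al. by a grid with independent random gaps. The gap distribution is chosen so that the expected saving from skipped grid points pays for the expected delay. ∎

## 6 Conclusion

The deterministic consistency–robustness frontier of non-clairvoyant LAD is the curve $1/c+4/R=1$ with $R\ge5$. We also showed that randomized non-clairvoyant algorithms cannot achieve ratio $3$. We leave open the exact randomized ratio, with or without known delays, and the randomized frontier.

## Supplementary Material

### Proof of Theorem 2

Between rounds, the marked set is a finite union of intervals that grow at their right ends. If several requests push the same end, they share the new points in proportion to their contributions. A "set" of marks is therefore a measure of density at most one, and its length is its mass. We ignore null sets.

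**Feasibility.** We show that the marking rule can always be followed within the quotas. Each lemma below uses only the execution up to the current moment, so the lemmas apply inductively in time.

A round of height $y$ removes at least $2y$ in cash and returns less than that. Since $y$ was the largest tight point, no point is tight just after the round.

**Lemma 1.** *If an open zone $(y,b]$ is owned by $T$, then $T$ is alive and $\varphi(T)=y$. A target sponsors only points above its current floor, and it never sponsors a point twice.*

*Proof.* The first claim holds when the zone opens. A later round of height at least $y$ closes the zone, and a lower round does not change $\varphi(T)$.

Marks sponsored through a zone therefore lie above $\varphi(T)$. Any other mark sponsored by $T$ is made by a request $r$ that arrived before $T$ was created. It lies above $\varphi(r)\ge\varphi(T)$.

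A point can be marked again only after a round removes its mark. From then on, the point is at most $\varphi(T)$. ∎

Outside the zones, a request at $x$ always has floor less than $x/2$. Lemma 4 maintains this property, and the next lemma uses it for marks already made.

**Lemma 2.** *Let $T$ be an alive target of length $X$, and let $z_T$ be the supremum of the points it has sponsored, or $0$ if there are none. Then $(X/2,z_T]$ is fully marked, or $U(\varphi(T),z_T]\le\rho_T$.*

*Proof.* Assume $z_T>X/2$, and consider how the points just below $z_T$ were sponsored.

Suppose a covered request at $x\le X$ marked them outside the zones. It chose the lowest unmarked points above $x/2\le X/2$, so $(X/2,z_T]$ became fully marked. No round has removed these marks, because $T$ is alive.

Otherwise, they lay in a zone $(y,b]$ owned by $T$, which may since have closed. Let $W$ be the unmarked part of this zone when it opened. Then $|W|$ was the residual quota of $T$ at that time.

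Everything $T$ has sponsored since then lies in $(y,z_T]\subseteq(y,b]$. It also lies in $W$, because a point whose mark has been removed is at most $\varphi(T)$. Thus $T$ has sponsored length $|W|-\rho_T$ inside $W$.

The points of $(\varphi(T),z_T]$ that are now unmarked have been unmarked ever since the zone opened. They lie in the remainder of $W$, which has length $\rho_T$. ∎

**Lemma 3.** *Let $T$ be an alive target of length $X$. Suppose that (i) $\rho_T=0$, or (ii) $T$ owns an open zone that is fully marked. Then some point $z\ge X/2$ is tight.*

*Proof.* Let $\mu$ be the quota of $T$, and let $Y=\varphi(T)<X/2$.

If $Y>0$, let $t_0$ be the moment just after the last round of height $Y$, and let $b$ be the point computed in that round. The target $T$ was a candidate in that round, so $b$ is finite. If $Y=0$, let $t_0$ be the creation of $T$ and let $b=0$. Let $\rho_0$ be the residual quota of $T$ at $t_0$. The round chose a least residual quota, so
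$$
U(Y,b]\le\rho_0\quad\text{at time }t_0. \tag{S1}
$$
In case (ii), the zone is $(Y,b]$, and (S1) is an equality.

In case (i), let $N$ be the marks sponsored by $T$ since $t_0$. In case (ii), let $N$ be the marks made in $(Y,b]$ since $t_0$. In both cases, $N$ has length $\rho_0$, lies above $Y$, and was unmarked at $t_0$. Its marks are fast, and their sponsors have length at most $X$.

Let $S$ consist of $N$ and the marks sponsored by $T$ before $t_0$. Those earlier marks that lie above $Y$ were still present at $t_0$, so they are disjoint from $N$. By Lemma 1, $S$ has length $\mu$ and contains no point twice. Put $z=\max\{X/2,\sup S\}$, and let $M$ be the length now marked in $(Y,z]$. We prove three lower bounds on $M$.

*First, $M\ge\mu-Y$.* At most $Y$ of the length of $S$ lies in $(0,Y]$, and the rest is still marked.

*Second, $M\ge b-Y$ and $b\le z$.* This is trivial if $Y=0$, so let $Y>0$. At time $t_0$, the interval $(Y,z]$ contained the unmarked set $N$ of length $\rho_0$. By (S1) and the minimality of $b$, we get $b\le z$. At time $t_0$, at least $b-Y-\rho_0$ of $(Y,b]$ was marked. These marks remain, and $N$ adds $\rho_0$.

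*Third, $M\ge z-X/2$.* We show that $(X/2,z]$ is fully marked. In case (i), this is Lemma 2 with $\rho_T=0$. In case (ii), apply Lemma 2 at time $t_0$. Either $(X/2,z_T]$ was fully marked, or $U(Y,z_T]\le\rho_0=U(Y,b]$, in which case $(b,z_T]$ was fully marked. These marks remain, and $(Y,b]$ is now full. The claim follows.

We now count the cash in $(0,z]$. The marks in $(Y,z]$ contribute $4M$.

The premiums of $S$ total $(R-5)\mu$ and were placed at points no larger than $z$. None has been removed. Those created before $t_0$ lie at or above $X/2$, which no round has reached since $T$ was created. Those of $N$ lie above $Y$, which no round has reached since $t_0$.

Finally, if $b<2Y$, the cash $2Y-b$ placed at $b\in(Y,z]$ is still present. If $b\ge2Y$, this quantity is nonpositive. Using the first two bounds on $M$ once each and the third twice,
$$
\begin{aligned}
K(z)&\ge(R-5)\mu+4M+(2Y-b)\\
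&\ge(R-5)\mu+(\mu-Y)+(b-Y)+(2z-X)+(2Y-b)\\
&=(R-4)\mu-X+2z=2z. \qquad\blacksquare
\end{aligned}
$$

**Lemma 4.** *No target sponsors more than its quota. Whenever no point is tight, every pending request $r$ at $x$ has points to mark in $(0,x]$, and every sponsor it uses is alive. If $r$ marks outside the zones, then $\varphi(r)<x/2$.*

*Proof.* Suppose first that $\varphi(r)\ge x/2$. The last round of height $y=\varphi(r)$ left $r$ pending. Hence it served a length $b<x\le2y$ and opened the zone $(y,b]$. This zone is still open. By Lemmas 1 and 3, it is not full. Thus $r$ marks inside this zone, below $x$, and its sponsor is an alive zone owner.

Suppose next that $\varphi(r)<x/2$. The interval $(x/2,x]$ is not fully marked, since otherwise $K(x)\ge2x$. Thus $r$ marks below $x$. Zone owners are alive by Lemma 1. If $r$ was first covered by a target $T$ of length $X$, then $\varphi(T)\le\varphi(r)<x/2\le X/2$, so $T$ is alive as well.

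Finally, when the residual quota of an alive target reaches zero, Lemma 3 forces a round of height at least $X/2$. The target is then no longer alive and sponsors nothing more. ∎

Because of its floor, a request marks each point at most once. It therefore marks total length at most $x$. Its delay is unbounded, so it is eventually served. The total cash created by marking is finite, and every service is longer than half the smallest request location. Thus there are finitely many rounds.

Let $\Lambda$ be the total length marked during the execution, counted with multiplicity. All delay paid by GFB is used for marking, and all its services are paid from cash. Each unit of marked length accounts for exactly $R$ in delay and cash. Hence
$$
\mathrm{cost}(\mathrm{GFB})\le R\Lambda. \tag{S2}
$$

**Robustness.** We compare $\Lambda$ with the optimum.

**Lemma 5.** $\Lambda\le\mathrm{cost}(\mathrm{OPT})$.

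*Proof.* Since $R\ge5$, each unit of marked length uses at least one unit of delay. Thus the length a request marks before $\mathrm{OPT}$ serves it is at most its delay cost in $\mathrm{OPT}$.

Now fix an $\mathrm{OPT}$ service of length $\ell$ at time $s$. Consider the marks made after $s$ by the requests it serves. They lie in $(0,\ell]$ by Lemma 4.

No point $p$ occurs twice among them. Between two markings of $p$ there is a round of height at least $p$. All these requests arrived by time $s$, so after that round their floors are at least $p$. These marks therefore have total length at most $\ell$. Summing over requests and services proves the lemma. ∎

**Consistency.** We next compare $\Lambda$ with the advice.

**Lemma 6.** $\Lambda\le\mathrm{cost}(\mathrm{ADV})/(R-4)$.

*Proof.* Slow marks are made only by uncovered requests, whose delay $\mathrm{ADV}$ also pays. Their total length is at most the delay cost of $\mathrm{ADV}$ divided by $R-4$. By Lemma 4, the total length of fast marks is at most the sum of the quotas. This sum is the service cost of $\mathrm{ADV}$ divided by $R-4$. ∎

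Theorem 2 follows from (S2) and Lemmas 5 and 6. ∎

### Proof of Theorem 3

Fix $\varepsilon\in(0,1)$ and take $B$ from Theorem 1. The instance has $m$ phases, separated by idle time.

A phase releases one request at each of the locations $1,\dots,B$. During the phase, its lowest pending request accumulates delay at rate $1$, and no other request accumulates any. A robust algorithm must eventually serve this request.

Consider the services that clear requests of the current phase. Let $x_i$ be the largest location cleared by the $i$-th one, and let $x_0=0$. End the phase at the first $k$ with
$$
x_1+\dots+x_k\ge(4-\varepsilon)(x_{k-1}+1).
$$
Theorem 1 guarantees that such a $k$ occurs. All delay in the phase was placed at locations at most $x_{k-1}+1$.

After the last phase, the advice performs its only service, of length $B$. All delay functions then grow at rate $1$ forever. The algorithm is deterministic, so this defines a fixed instance and fixed advice.

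Let $S$ and $D$ be the algorithm's service and delay costs during the phases, and put $A=S+D\ge m$. Only requests pending for the algorithm accumulated delay during the phases. Hence $\mathrm{cost}(\mathrm{ADV})=D+B$, which also bounds $\mathrm{cost}(\mathrm{OPT})$.

Another solution serves length $x_{k-1}+1$ at the start of each phase, and length $B$ at the end. It pays no delay, so $\mathrm{cost}(\mathrm{OPT})\le S/(4-\varepsilon)+B$. The two guarantees give
$$
S\ge\frac{4-\varepsilon}{R}A-O(1),\qquad D\ge\frac{A}{\min\{c,R\}}-O(1),
$$
where the $O(1)$ terms do not depend on $m$. Add these inequalities, divide by $A$, and let $m\to\infty$ and then $\varepsilon\to0$. We obtain
$$
\frac4R+\frac1{\min\{c,R\}}\le1.
$$
This implies both $R\ge5$ and $1/c+4/R\le1$. ∎

### Proof of Theorem 4

On $[w_0,1]$, define
$$
I(w)=\int_w^1\frac{e^v}{v}\,dv,\qquad G(w)=1+we^{-w}I(w),\qquad \pi(w)=\frac{G(w)}{w}.
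$$
Let $h=-G'$, so $h(w)=1-(1-w)e^{-w}I(w)$. Equation (1) gives $h(w_0)=0$. Also $h(1)=G(1)=1$, and differentiation gives $h'+h=\pi$. Therefore
$$
h(w)=\int_{w_0}^w\pi(v)e^{v-w}\,dv,\qquad
Z:=\int_{w_0}^1\pi(v)\,dv=G(w_0)=\frac1{1-w_0}. \tag{S3}
$$

**One Phase.** Fix $\Theta>0$ and $\varepsilon>0$. Draw an initial value $y\in[w_0,1]$ with density $\pi/Z$. Scan a rate-one Poisson process on $\theta\in[0,\Theta]$ from left to right.

At each Poisson point, put $x=e^\theta$ and draw an independent exponential variable $E$ with mean $1$. Create a *burst* of size $xE$ at $x$, and update
$$
y\leftarrow\min\{x,\,y+xE\}. \tag{S4}
$$
Stop the scan when $w=ye^{-\theta}$ falls to $w_0$, or when $\theta=\Theta$.

The phase releases one request at each location $(1+\varepsilon)^i$, for $0\le i\le\lceil\Theta/\ln(1+\varepsilon)\rceil$. The bursts then run one after another. During a burst at $x$, the request of this phase at the smallest location that is at least $x$ accumulates delay at rate $1$. The burst lasts as long as its size, and no other request accumulates delay. Let $D$ be the total size of the bursts.

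**Lemma 7.** *Every deterministic algorithm pays at least $\mathbb E[D]$ in expectation during a phase.*

*Proof.* We may let the algorithm see the initial value of $y$ and the exact position of each burst as it starts. Suppose it serves length $\ell$ during a burst at $x$. This service can avoid only future delay from bursts at positions at most $\ell$. If $\ell<x$, there is none.

Otherwise, condition on the history. By memorylessness, the rest of the current burst has mean $x$. Later bursts at positions at most $\ell$ have expected total size at most $\int_x^\ell u\,\frac{du}{u}=\ell-x$, because stopping the scan only removes bursts. Thus the service avoids at most $\ell$ in conditional expectation. The same bound holds before the first burst.

Summing over services, the expected avoided delay is at most the expected service cost. The algorithm pays the rest of $D$. ∎

**Lemma 8.** *We have $\mathbb E[D]=\Theta$, and the final value of $y$ has expectation at most $1+w_0\Theta$.*

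*Proof.* Between Poisson points, $dw/d\theta=-w$. At a Poisson point, $w$ jumps to $\min\{1,w+E\}$. Let $p(\theta,w)$ be the density of $w$ on the event that the scan is still running at $\theta$. It satisfies
$$
\partial_\theta p=\partial_w(wp)-p+\int_{w_0}^w p(\theta,v)e^{v-w}\,dv,
\qquad
p(\theta,1)=\int_{w_0}^1p(\theta,v)e^{v-1}\,dv.
$$
The second equation accounts for jumps capped at $1$. Integrated along the trajectories of $dw/d\theta=-w$, these form a linear Volterra equation with bounded coefficients. Hence they determine $p$ from its initial value.

The solution is $p=e^{-\theta}\pi/Z$. Indeed, by (S3), the first equation becomes $-\pi=G'-\pi+h$, and the second becomes $\pi(1)=h(1)$. Both hold.

The scan therefore reaches $\theta$ with probability $e^{-\theta}$. A burst there has mean size $e^\theta$, so $\mathbb E[D]=\Theta$.

A burst at $\theta$ in state $w$ increases $y$ in expectation by $e^\theta\,\mathbb E[\min\{1-w,E\}]=e^\theta(1-e^{w-1})$. By (S3), the expected total increase is
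$$
\frac{\Theta}{Z}\int_{w_0}^1\pi(w)\bigl(1-e^{w-1}\bigr)\,dw=\Theta\Bigl(1-\frac1Z\Bigr)=w_0\Theta.
$$
The initial value of $y$ is at most $1$. ∎

By induction on (S4), some $\ell$, equal to zero or to a burst position, satisfies
$$
\ell+(\text{total size of the bursts above }\ell)\le y.
$$
An offline solution that serves length $(1+\varepsilon)\ell$ at the start of the phase therefore pays at most $(1+\varepsilon)y$ during it.

Run $m$ independent phases, separated by idle time, and then let all delay functions grow forever. The offline solution clears the remaining requests after the last phase, at cost at most $(1+\varepsilon)e^\Theta$. By Lemmas 7 and 8 and Yao's principle, every randomized algorithm has competitive ratio at least
$$
\frac{m\Theta}{(1+\varepsilon)\bigl(m(1+w_0\Theta)+e^\Theta\bigr)}.
$$
Letting $m\to\infty$, then $\Theta\to\infty$, and then $\varepsilon\to0$ gives $1/w_0$. ∎

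### Proof of Theorem 5

Put $L=\ln V$. Choose a random grid $\Gamma\subset(0,\infty)$ whose logarithms form a stationary renewal process with gaps distributed as $\min\{E,L\}$, where $E$ is exponential with mean $1$. This process has intensity $a=1/(1-e^{-L})=V/(V-1)$.

Write $p^+$ for the grid point after $p$. The ratio $p^+/p$ has mean $1+L=V-1$, so $a(1+L)=V$.

Each request, whether served or not, *fills* the highest unfilled points of $(0,x]$ at the rate its delay grows. It stops when no such points remain. This process does not depend on $\Gamma$. Let $F$ be the filled set at time $t$. For every $\ell$, the requests at locations at most $\ell$ fill length at most $\ell$. Hence
$$
|F|\le\ell+\sum_{r:\,x>\ell}d(t).
$$

The algorithm serves length $b$ whenever $b$ becomes the lowest unfilled point of $\Gamma$. For $p\in F$, let $A_p$ be the set of points below $p$ that are unfilled when $p$ is filled. Let $H_p$ be the event $\Gamma\cap A_p\ne\emptyset$.

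A pending request at $x$ has an unfilled grid point below $x$. As it accumulates delay, it therefore fills some point $p$, with $(p,x]$ already filled, and $H_p$ holds. Thus the expected delay cost is at most $\int_F\Pr[H_p]\,dp$.

Give each $p\in\Gamma\cap F$ the value $v(p)=p^+-p\,\mathbf 1[H_p]$, which is at least $p^+-p$. Let $b_1<b_2<\cdots$ be the service lengths. Telescoping gives $b_1\le\sum_{p<b_1}v(p)$. When $b_i$ is filled, no lower grid point is unfilled, so $v(b_i)=b_i^+$. Hence $b_{i+1}\le\sum_{b_i\le p<b_{i+1}}v(p)$. The service cost is therefore at most $\sum_{p\in\Gamma\cap F}v(p)$.

Let $\Pr_p$ denote the law of $\Gamma$ conditioned on containing $p$. By Campbell's formula, the expected total cost is at most
$$
\int_F\Bigl(a(1+L)-a\Pr\nolimits_p[H_p]+\Pr[H_p]\Bigr)\,dp.
$$

Consider the logarithmic distance from $p$ down to the previous grid point. Under $\Pr$, it has density $ae^{-s}$ on $(0,L)$. Under $\Pr_p$, it has density $e^{-s}$ on $(0,L)$ and an atom at $L$. Given this distance, the grid below $p$ has the same law in both cases. Thus $\Pr[H_p]\le a\Pr_p[H_p]$, and the expected cost is at most $V|F|$. ∎
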